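# Stack Capacity of Recurrent Neural Networks: An Exact Accuracy Trade-off for Piecewise Linear and Bounded Smooth Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a recurrent neural network (RNN) that carries $d$ real numbers from step to step can operate $k$ independent stacks in real time. Suppose that it answers every *pop* of stack $i$ correctly with probability at least $(1+a_i)/2$. We prove that
$$a_1+\dots+a_k\le d$$
for two classes of networks. The first consists of piecewise linear networks with thresholded outputs. They may have any depth, arbitrary real and time-dependent weights, unbounded states and no margin. The second consists of piecewise smooth networks with bounded states and Lipschitz updates and outputs. It includes logistic, tanh and gated recurrent units with softmax outputs.

Randomized networks of linear saturation units, which belong to both classes, attain every vector in $[0,1]^k$ that satisfies the inequality. Up to any $\varepsilon>0$, the bound already holds on average over an input distribution that does not depend on the individual network. As an application, for every $k$ there is a context free language whose recognition by a piecewise linear network requires exactly $k$ state units.

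## Introduction

Kalinke and Lehmann [6] read a layered RNN as an iterated function system (IFS). They showed that one-to-one contractions with disjoint ranges implement *push* operations, and that their inverses implement *pop* operations. This is a design principle: one state unit holds one stack. They also asked why the capabilities of a RNN are restricted and whether a given architecture fits a given task. These questions call for a converse. A real number has room for the digits of many stacks, and a deep network might pack them cleverly. A trained network might also do so imperfectly, giving up a little accuracy to save many units.

The results that we know of do not exclude this. One real variable per stack is the standard upper bound [10, 15]. If time is no concern, two dimensions already give universal computation [7], and three analog units do so in the model of Šíma [16], who separated the first levels of the corresponding hierarchy. Lower bounds on the size of the state usually assume finite precision [4]. At infinite precision one can count sign patterns [11], but such counts grow with the feedforward part as well as with the state. The memory capacity of a reservoir is at most its number of units [5], but this concerns linear readouts only.

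For Turing machines, Aanderaa [1] proved that an additional pushdown store adds power in real time. His argument was recast in terms of information in [13]. It is developed further in [12], which also treats probabilistic simulators. These proofs rely on the fact that a step changes only the cells under the heads, whereas one step of a RNN can change every digit of its state.

In this paper we determine the whole trade-off between state dimension and accuracy for the two classes named in the abstract. The best possible strategy is to store $d$ of the stacks perfectly and to guess on the others. In particular, for $k\ge d$ the least achievable worst-case error probability of a *pop* is exactly $(1-d/k)/2$.

We take two ideas from [1, 13]: the stacks are filled at widely different speeds, and one looks for a time scale with little *overlap* of information. For piecewise linear networks we add a geometric argument. It forms convex combinations of runs, and every stack that is answered better than by chance removes one dimension from the state space. For smooth networks we show that every such stack needs a contraction rate of its own. That part is guided by the way entropy splits along Lyapunov exponents [9], and it uses the two-matrix case of the avalanche principle [3]. Both parts are proved in full.

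Section 1 fixes the models, and Section 2 gives the construction that turns out to be optimal. Section 3 describes the test inputs. Sections 4 and 5 prove the bound for the two classes. Section 6 derives the exact trade-off and applies it to Dyck languages, and Section 7 discusses its limits.

## 1 Notions and Notations

Logarithms are binary. We write $H$ for Shannon entropy and $I(\cdot\,;\cdot)$ for mutual information, and use their standard properties [2]. A *flat* is a nonempty affine subspace of $\mathbb R^d$.

There are $k$ stacks, initially empty. The *commands* are $push(i,b)$ and $pop(i)$, where $1\le i\le k$ and $b\in\{-1,+1\}$. A *query to stack $i$* is a word of commands that ends in $pop(i)$ and never pops an empty stack. Its *value* is the bit removed last.

A network has a fixed initial state. At each step $\tau=1,2,\dots$ it reads one command, changes its state and emits an output $o\in[-1,1]$. This output means that it answers $+1$ with probability $(1+o)/2$. Its *advantage* on a query is the last output times the value of the query. Advantage $a$ thus corresponds to a correct answer with probability $(1+a)/2$.

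Throughout, $d\ge1$ counts all real numbers carried from one step to the next, and we call them *state units*. Neurons evaluated within a step are not counted. A fixed number of internal steps per command can be merged into one step.

**Definition 1.** A *piecewise linear network of type $(d,c,S)$*, where $c\ge1$, has states $(q,x)$. Here $x\in\mathbb R^d$, and $q$ ranges over at most $2^S$ discrete values. For every step $\tau$, value $q$ and command, $\mathbb R^d$ is partitioned into at most $2^c$ convex *cells*. Each cell specifies an affine map to be applied to $x$, the next value of $q$, and the output.

Consider a layered RNN with $N$ linear saturation, ReLU or Heaviside neurons and a thresholded output. The states on which every neuron stays in a prescribed linear piece form a convex set. Hence the RNN has such a type with $c=O(N)$. The weights may be arbitrary reals, and may depend on the input symbol and on time.

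**Definition 2.** A *piecewise smooth network of type $(d,c,L)$*, where $L\ge2$, has a state set $X\subseteq[0,1]^d$. For every step and command there are an $L$-Lipschitz update $f:X\to X$ and an $L$-Lipschitz output function $X\to[-1,1]$. There are also at most $2^c$ *branches* $g:\mathbb R^d\to\mathbb R^d$, each with $\|Dg\|\le L$ and $Dg$ $L$-Lipschitz, such that at every point of $X$ the update agrees with one of them.

After rescaling the states and cutting off the branches outside a large ball, this covers logistic and tanh networks and gated recurrent units with softmax outputs. It also covers ReLU networks and LSTMs whose states remain bounded.

**Definition 3.** A *random network* is a probability distribution on networks of one type. It *attains* $(a_1,\dots,a_k)\in[0,1]^k$ if its expected advantage on every query to stack $i$ is at least $a_i$.

Coin tosses during the run are included, since fixing them yields a network with time-dependent weights.

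## 2 Setting up $d$ Stacks

We use the encoding of [6, 15]. Let $\mathrm{sat}(x)=\min(1,\max(0,x))$. One unit, started at $0$, implements a stack through the IFS
$$push_b(x)=\frac{x+2+b}{5},\qquad pop(x)=\mathrm{sat}(5x-1)-\mathrm{sat}(5x-2)+\mathrm{sat}(5x-3).$$
The two contractions map $[0,1]$ onto $[\frac15,\frac25]$ and $[\frac35,\frac45]$, and $pop$ inverts both. The top bit is the sign of $x-\frac12$, and it also equals $2\,\mathrm{sat}(5x-2)-1$. An input line $e\in\{0,1\}$ selects a value $y\in[0,1]$ through $\mathrm{sat}(y+e-1)$. So $d$ such units form a layered RNN that fits both definitions.

**Proposition 4.** *Every $(a_1,\dots,a_k)\in[0,1]^k$ with $\sum a_i\le d$ is attained by a random network of linear saturation units with $d$ state units.*

*Proof.* Place half-open intervals of lengths $a_1,\dots,a_k$ side by side in $[0,d)$. Draw $\xi$ uniformly from $[0,1)$, and select stack $i$ if its interval meets $\xi+\mathbb Z$. At most $d$ stacks are selected, and stack $i$ is selected with probability $a_i$. Store the selected stacks as above, and output $0$ for the others. □

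## 3 Filling the Stacks at Different Speeds

Let $R,Q\ge2$ and $n$ be powers of two. A *block* is a time interval $(j2^s,(j+1)2^s]\subseteq(0,n]$. Let $i(\tau)$ be the largest $i\le k$ such that $R^{i-1}$ divides $\tau$.

All blocks below have length at least $R^{k-1}$. In such a block the fraction $\rho_i$ of steps with $i(\tau)=i$ does not depend on the block, and
$$\tfrac12R^{1-i}\le\rho_i\le R^{1-i},\qquad \sum_{l>i}\rho_l\le\frac{2\rho_i}{R}.\tag{1}$$

Given a stack $i$ and a *scale* $s$, we draw a query as follows.

**Procedure 1.**

step1. Draw independent uniform bits $b_1,\dots,b_n$, called the *outcome*. The $\tau$-th command is $push(i(\tau),b_\tau)$.

step2. Choose uniformly a block $W$ of length $Q2^s$, called a *window*. Its first $2^s$ steps are its *head*, and the others are its *tail*.

step3. Choose uniformly one of the bits pushed on stack $i$ during the head.

step4. Feed the commands up to the end of $W$. Then feed $pop(i)$ until the chosen bit is removed.

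The query has length at most $2n$. A *test* consists of $R,Q,n$ and a distribution of scales $(s_1,\dots,s_k)$. The *score* $A_i$ of a network is its mean advantage when Procedure 1 is run with $i$ and $s_i$.

The *label* $D_W$ consists of the $m=\rho_i2^s$ bits pushed on stack $i$ during the head. The *probe* of $W$ is the hypothetical continuation of the run from the end of $W$ by $Qm$ commands $pop(i)$. Its last $m$ outputs are the network's guesses for $D_W$. In the following, a *mean* is taken over the windows and the scales.

**Lemma 5.** *For each window $W$ let $V_W$ be a discrete random variable. Suppose that, on an event determined by $V_W$, each output of the probe is within $\eta$ of a function of $V_W$. Let $1-p$ be the mean probability of these events, and let $\iota$ be the mean of $I(D_W;V_W)/m$. Then $A_i\le p+\eta+\sqrt{2\iota}$.*

*Proof.* Take the approximating functions to have values in $[-1,1]$ and to vanish outside the event. Replacing the outputs by them changes the score by at most $p+\eta$. For a bit $b$ of $D_W$ and such a function $o$, Pinsker's inequality gives
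$$\mathbb E[o(V_W)\,b]\le\mathbb E\big|\mathbb E[b\mid V_W]\big|\le\sqrt{2I(b;V_W)}.$$
The bits are independent, so $\sum_bI(b;V_W)\le I(D_W;V_W)$. The claim follows from the concavity of the square root. □

A *record* assigns a discrete random variable $Z_B$ to each block $B$ of some fixed length. For a union of such blocks, $Z$ denotes the concatenation. The next lemma is an entropy form of the overlap argument [1, 13].

**Lemma 6.** *Let $Z$ be a record with $H(Z_B)\le C|B|$, defined for blocks of length $2^{s'}$. Let $s$ be uniform in $\{s',s'+\Delta,\dots,s'+(J-1)\Delta\}$, where $2^{s'+J\Delta}\le n$. For a block $B$ of length $2^s$, let $B^+$ be the part after $B$ of the block of length $2^{s+\Delta}$ containing $B$. Then the mean of $I(Z_B;Z_{B^+})/m$ over the heads $B$ is at most $CQ/(J\rho_i)$.*

*Proof.* Put $h(s)=n^{-1}\sum_{|B|=2^s}H(Z_B)\in[0,C]$. By the chain rule,
$$\sum_{|B|=2^s}I(Z_B;Z_{B^+})=n\,\big(h(s)-h(s+\Delta)\big).$$
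The differences telescope, so the right side has mean at most $nC/J$. The heads are among the blocks $B$, and their labels have $\rho_in/Q$ bits in total. □

## 4 Piecewise Linear Networks and Flats

**Lemma 7.** *For disjoint convex sets $C,C'\subseteq\mathbb R^d$ there is a list of at most $d$ flats with the following property. Every segment from $C$ to $C'$ meets one of these flats without being contained in it.*

*Proof.* Put $G_0=\mathbb R^d$. As long as $G_j$ meets both sets, it has positive dimension. We can then choose a hyperplane $G_{j+1}$ of $G_j$ that weakly separates $C\cap G_j$ from $C'\cap G_j$. This produces at most $d$ flats $G_1,G_2,\dots$.

Given a segment, take the last $G_j$ that contains it. Then $G_{j+1}$ is defined, meets the segment and does not contain it. □

**Theorem 8.** *For all $k,d,c,S$ and every power of two $Q\ge2$ there is a test on which every piecewise linear network of type $(d,c,S)$ satisfies*
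$$A_1+\dots+A_k\le d+2k/Q.$$
*Its queries have length at most $(S+d)\,2^{Kc^{k^2}}$, where $K$ depends only on $k$ and $Q$.*

*Proof.* **The test.** Choose a power of two $R$ with $32cQ^3\le R<64cQ^3$, and put $J=R^k$. Let $s_0$ be minimal with $2^{s_0}\ge2R^k(S+d)$. Put
$$\Delta_i=(J+1)^{k-i}\log Q,\qquad s_i=s_{i-1}+j_i\Delta_i,\qquad \log n=s_0+(J+1)\Delta_1,$$
where $j_1,\dots,j_k$ are independent and uniform in $\{1,\dots,J\}$. This gives the stated bound on the length. Since $s_{i+1}+\Delta_{i+1}\le s_i+\Delta_i$, we have
$$s_k+\log Q\le s_i+\Delta_i\le\log n\qquad(1\le i\le k).\tag{2}$$

Fix the network and, for now, the scales. The windows for stack $i$ have length $t_i=Q2^{s_i}$ and are said to have *level* $i$. Blocks of length $2^{s_0}$ are windows of level $0$. Each window of level $i-1$ lies in the head or in the tail of a window of level $i$. For a window $W$, let $U$ denote the window of level $k$ that contains it.

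**The records.** The *code* of a window of level $i\ge1$ is the sequence of cells visited by its probe. It has at most $2^{c\rho_it_i}$ values. For a block $B$ made of windows of level $i-1$, let $Z^i_B$ list

- the discrete state at the start of each window of level $0$ in $B$,
- the command and the cell of every step in $B$,
- the codes of all windows in $B$ of levels $1,\dots,i-1$.

Then $H(Z^i_B)\le(2+2c)|B|\le4c|B|$, and $Z^i$ does not depend on $s_i,\dots,s_k$.

A record determines the discrete states and the affine maps used during $B$. The points $x$ from which a run through $B$ produces a given record form a convex set, because they form an intersection of affine preimages of cells. In the same way, for a given discrete state, the points from which a probe produces a given code form a convex set.

**Shadows.** We descend through the levels. For every outcome and every window $W$ of level $i$ we construct a flat $F_W$, an integer $e_W$, and a run through $W$ called the *shadow*. The shadow need not start at a reachable point. If $i\ge1$ we then define the *cut* of $W$, which is a flat or the symbol "none". We maintain three conditions.

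(i) The shadow produces the same record $Z^{i+1}_W$ as the true run. For $i\ge1$ this includes the code of $W$.

(ii) The shadow ends in $F_W$, and the preimage of $F_W$ under the affine map of $W$ has codimension at least $e_W$.

(iii) $F_W$ is determined by the cuts of the windows of higher level that contain $W$, together with the steps recorded between the end of $W$ and the end of $U$.

At level $k$ we take the true run, $F_W=\mathbb R^d$ and $e_W=0$.

Now let $W$ have level $i\ge1$. Let $\Gamma_U^i$ list the cuts of all windows in $U$ of level greater than $i$. Let $V_W$ consist of $\Gamma^i_U$ and the record $Z^i$ of the part of $U$ after the head of $W$. Say that $W$ *splits* for an outcome $\omega$ if some outcome $\omega'$ has the same $V_W$ but a different code of $W$.

Suppose that $W$ splits, and fix such an $\omega'$. By (iii), the shadows of $\omega$ and $\omega'$ end in the same flat $F_W$. By (i), they have the same record $Z^i$ on the tail, and their end points lie in the disjoint convex sets belonging to the two codes. Lemma 7 provides a flat $G$ that meets the segment between the end points but does not contain both. We let $G$ be the cut of $W$.

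A suitable convex combination of the two shadows is a run through the tail that has this same record and ends in $F_W\cap G$. Let $\Phi$ be the affine map of the tail. The flat $\Phi^{-1}(F_W)$ contains the starting points of both shadows on the tail, and $\Phi^{-1}(F_W\cap G)$ does not contain both.

A nonempty affine preimage of a flat has codimension at most that of the flat. So (ii) shows that $\Phi^{-1}(F_W)$ has codimension at least $e_W$. Hence $\Phi^{-1}(F_W\cap G)$ has codimension at least $e_W+1$.

For a window $W'$ of level $i-1$ in the tail, let the shadow be the restriction of the combined run. Let $F_{W'}$ be the preimage of $F_W\cap G$ at the end of $W'$, and put $e_{W'}=e_W+1$.

If $W$ does not split, its cut is "none". In that case, and for all $W'$ in the head, we restrict the shadow of $W$, take the preimage of $F_W$, and put $e_{W'}=e_W$. Conditions (i)–(iii) hold for $W'$ in every case.

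**Counting dimensions.** For a window $W'$ of level $0$, the number $e_{W'}$ counts the levels at which $W'$ lies in the tail of a splitting window. By (ii), it is at most $d$. Let $p_i$ be the mean probability that a window of level $i$ splits. Averaging over $W'$, the outcomes and the scales gives $(1-1/Q)\sum p_i\le d$. Therefore
$$\sum_ip_i\le d+k/Q.\tag{3}$$

**Counting information.** Fix the lists of Lemma 7 in advance. The cut of a window of level $l$ is then specified by a discrete state, two codes and an index at most $d$, or it is "none". Its entropy is at most $S+2c\rho_lt_l+d\le3c\rho_lt_l$. By (1),
$$\sum_UH(\Gamma^i_U)\le3cn\sum_{l>i}\rho_l\le\frac{6cn\rho_i}{R}.\tag{4}$$

For a block $B\subseteq U$ of length $2^{s_i}$, write $B^>$ for the part of $U$ after $B$. If $B$ is the head of $W$, then $Z^i_B$ determines $D_W$. Hence
$$I(D_W;V_W)\le I(Z^i_B;Z^i_{B^>})+I(Z^i_B;\Gamma^i_U\mid Z^i_{B^>}).$$

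By (2), $B^>$ is contained in the set $B^+$ of Lemma 6 with $\Delta=\Delta_i$. We apply that lemma to the first term, with $s_1,\dots,s_{i-1}$ fixed. The second terms, summed over all $B\subseteq U$, give $I(Z^i_U;\Gamma^i_U)\le H(\Gamma_U^i)$ by the chain rule. With (4), the mean of $I(D_W;V_W)/m$ is at most
$$\frac{4cQ}{J\rho_i}+\frac{6cQ}{R}\le\frac{14cQ}{R}\le\frac1{2Q^2}.$$

Whether $W$ splits is determined by $V_W$. If it does not split, $V_W$ also determines its code and the discrete state at its end, and thus the outputs of its probe. Lemma 5 gives $A_i\le p_i+1/Q$, and (3) completes the proof. □

## 5 Smooth Networks and Contraction Rates

Convex combinations of runs of a smooth network are no longer runs. We use the singular values $\sigma_1\ge\dots\ge\sigma_d$ of its derivative instead. Recall that the $j$-th exterior power of a matrix has norm $\|\wedge^jA\|=\sigma_1(A)\cdots\sigma_j(A)$.

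The following lemma says that a vector which escapes strong contraction once will escape it again. Conditions involving $\sigma_0$ or $\sigma_{d+1}$ are void.

**Lemma 9.** *Let $\alpha\ge8\beta>0$ and $0\le j\le d$, and let $T$ be sufficiently large in terms of $\alpha$ and $\beta$. Let $A,A'$ be $d\times d$ matrices, both with $\sigma_j\ge2^{-2\beta T}$ and $\sigma_{j+1}\le2^{-(\alpha-\beta)T}$, such that*
$$\|\wedge^j(A'A)\|\ge2^{-\beta T}\,\|\wedge^jA'\|\,\|\wedge^jA\|.$$
*Suppose that $|v'-Av|\le2^{-\alpha T}|v|$ and $|v''-A'v'|\le2^{-\alpha T}|v'|$. If $|v'|\ge2^{-\alpha T/2}|v|>0$, then $|v''|\ge2^{-4\beta T}|v'|$.*

*Proof.* For $j=0$ the hypothesis on $|v'|$ cannot hold, and for $j=d$ the claim is immediate. Otherwise let $E$ be spanned by the first $j$ left singular vectors of $A$. Let $P$ be the orthogonal projection onto the span of the first $j$ right singular vectors of $A'$.

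After normalization, each of $\wedge^jA$ and $\wedge^jA'$ differs from its leading rank-one part by an operator of norm $\sigma_{j+1}/\sigma_j\le2^{-(\alpha-3\beta)T}$. The product of the two rank-one parts has norm $|\det(P|_E)|$. Hence
$$|\det(P|_E)|\ge\theta:=2^{-\beta T}-2\cdot2^{-(\alpha-3\beta)T}.$$
All singular values of $P|_E$ are at most $1$, so $|Py|\ge\theta|y|$ for $y\in E$.

Write $v'=y+w$ with $y\in E$ and
$$|w|\le2\cdot2^{-(\alpha-\beta)T}|v|\le2\cdot2^{-(\alpha/2-\beta)T}|v'|.$$
For large $T$ we get $|Pv'|\ge\theta|v'|-2|w|\ge\frac12\,2^{-\beta T}|v'|$. Therefore
$$|v''|\ge\sigma_j(A')\,|Pv'|-2^{-\alpha T}|v'|\ge2^{-4\beta T}|v'|.\qquad\square$$

**Theorem 10.** *For all $k,d,c,L$ and every power of two $Q\ge2$ there is a test on which every piecewise smooth network of type $(d,c,L)$ satisfies*
$$A_1+\dots+A_k\le d+5k/Q.$$

*Proof.* **The test.** Put $\ell=\log L$. Choose powers of two $R>72d\ell Q^3$ and $M\ge3d\ell Q^3$, and set
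$$\alpha_i=9\ell\rho_i,\qquad\beta_i=\frac{\rho_i}{4dQ^3}.$$
By (1), the intervals $[-\alpha_i,-\beta_i]$ are pairwise disjoint.

Put $C=c+1+13d\ell$ and choose an integer $J\ge2CQ^3R^{k-1}$. Put $\Delta=\log(QM)$ and $\Delta^*=J\Delta$. Let $u_0$ and $J_0$ be large integers, depending only on the constants above. Set
$$u=u_0+j_0\Delta^*,\qquad s_1=\dots=s_k=s=u+j_1\Delta,\qquad\log n=u_0+J_0\Delta^*,$$
where $j_0<J_0$ and $j_1<J$ are independent uniform nonnegative integers.

Write $T=2^u$ and $t=Q2^s$. Blocks of length $T$ are called *short*, and blocks of length $2^{\Delta^*}T$ are called *long*. Constants in $O(\cdot)$ depend only on $d$.

**The records.** Fix the network, and fix a choice of branch at each point. The record of a short block lists its commands and its branches. It also lists the cube containing its initial state, in a grid of cubes of diameter $2^{-12\ell T}$. For large $u_0$ its entropy is at most $CT$.

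For a block $B$, let $\mathsf A_B$ be the derivative, at the initial state of $B$, of the composition of the branches used in $B$. By induction, a composition of $T$ branches has an $L^{3T}$-Lipschitz derivative. Suppose that two outcomes have the same record on a short block $B$, and that their states differ by $v$ at its start and by $v'$ at its end. With $\mathsf A_B$ taken from the first outcome, we get
$$|v'-\mathsf A_Bv|\le L^{3T}|v|^2\le2^{-9\ell T}|v|\le2^{-\alpha_iT}|v|.\tag{5}$$

**Most long blocks are homogeneous.** Put $\kappa=9\ell+2$ and $\gamma=2^{-\Delta^*}\min_i\beta_i$. Define
$$\chi_j(B)=\max\big(|B|^{-1}\log\|\wedge^j\mathsf A_B\|,\,-\kappa\big)\in[-\kappa,d\ell].$$
Call a long block $\hat U$ *homogeneous* if $|\chi_j(B)-\chi_j(\hat U)|\le\gamma$ for all $j$ and all short $B\subseteq\hat U$.

By submultiplicativity, $\chi_j(\hat U)$ is at most the average of $\chi_j$ over the short blocks in $\hat U$. Let $Y_u\ge0$ be the value of $\chi_j+\kappa$ on the block of length $2^u$ containing a uniformly chosen time. Then $\mathbb E[Y_uY_{u+\Delta^*}]\ge\mathbb E\,Y_{u+\Delta^*}^2$, and so
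$$\mathbb E(Y_u-Y_{u+\Delta^*})^2\le\mathbb E\,Y_u^2-\mathbb E\,Y_{u+\Delta^*}^2.$$
The right side telescopes in $j_0$, so its mean is at most $(\kappa+d\ell)^2/J_0$. Hence a random long block fails to be homogeneous with probability at most
$$\frac{d\,2^{\Delta^*}(\kappa+d\ell)^2}{\gamma^2J_0}.$$
We choose $J_0$ so that this is at most $1/Q$.

The *rates* of $\hat U$ are the $d$ numbers $\lambda_j=|\hat U|^{-1}\log\sigma_j(\mathsf A_{\hat U})\in[-\infty,\ell]$. Call $\hat U$ *free for stack $i$* if it is homogeneous and has no rate in $[-\alpha_i,-\beta_i]$. Let $p_i$ be the probability that a random long block is not free for stack $i$. Since the intervals are disjoint,
$$\sum_ip_i\le d+k/Q.\tag{6}$$
It remains to show that $A_i\le p_i+4/Q$. Fix $i$ and drop the index from $\rho,\alpha,\beta$.

**Distances in a free block.** Let $\hat U$ be free, and let $j$ be the number of its rates above $-\beta$. For $j'\le j$ we have $\chi_{j'}(\hat U)=\lambda_1+\dots+\lambda_{j'}\ge-1$. So the truncation at $-\kappa$ is inactive for these indices, both on $\hat U$ and on its short blocks. If $j<d$, then also $\chi_{j+1}(\hat U)\le\chi_j(\hat U)-\alpha$.

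Since $2\gamma\le\beta$, homogeneity gives, for every short $B\subseteq\hat U$,
$$\sigma_j(\mathsf A_B)\ge2^{-2\beta T},\qquad\sigma_{j+1}(\mathsf A_B)\le2^{-(\alpha-\beta)T}.$$
For consecutive short blocks $B,B'$, submultiplicativity over the remaining short blocks of $\hat U$ gives
$$\log\|\wedge^j(\mathsf A_{B'}\mathsf A_B)\|\ge|\hat U|\,\chi_j(\hat U)-(|\hat U|-2T)(\chi_j(\hat U)+\gamma).$$
The right side is at least $\log\|\wedge^j\mathsf A_{B'}\|+\log\|\wedge^j\mathsf A_B\|-\gamma|\hat U|$, and $\gamma|\hat U|\le\beta T$. Together with (5), this shows that Lemma 9 applies to consecutive short blocks.

Let $U\subseteq\hat U$ be a block of length $2^{s+\Delta}$. It consists of windows $W_1,\dots,W_M$. Let $z_\nu$ be the state at the end of $W_\nu$, and put $r=2\ell\rho t$. Consider two outcomes for which $\hat U$ is free and whose records agree on the tail of $W_\nu$ and on $W_{\nu+1}$. We claim that
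$$|z_\nu-z_\nu'|\ge2^{-r}\quad\Longrightarrow\quad|z_{\nu+1}-z'_{\nu+1}|\ge2^{-r-4\beta t}.\tag{7}$$

At the start of the tail the two states have distance at most $1$, and the tail has length at least $t/2$. If every short block of the tail multiplied the distance by less than $2^{-\alpha T/2}$, the distance at its end would be less than $2^{-\alpha t/4}<2^{-r}$. So some short block multiplies it by at least $2^{-\alpha T/2}$. By Lemma 9 and induction, each later short block up to the end of $W_{\nu+1}$ multiplies it by at least $2^{-4\beta T}$. This proves (7).

**Counting information.** Fix a grid of cubes of diameter $2^{-r}$. Let $\xi_\nu$ be the cube containing $z_\nu$ if $\hat U$ is free, and a dummy symbol otherwise. Let $\Theta_\nu$ consist of the bit telling whether $\hat U$ is free, and of the record of the part of $U$ after the head of $W_\nu$. Write $D_\nu$ for the label of $W_\nu$.

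Suppose that $\hat U$ is free, and fix $\Theta_\nu$ and $\xi_{\nu+1}$. Take a maximal family of compatible outcomes whose points $z_\nu$ are pairwise at distance at least $2^{-r}$. By (7), their points $z_{\nu+1}$ are $2^{-r-4\beta t}$-separated and lie in one cube. So the family has $O(2^{4d\beta t})$ members. Every compatible $z_\nu$ is within $2^{-r}$ of one of them. Hence
$$H(\xi_\nu\mid\xi_{\nu+1},\Theta_\nu)\le4d\beta t+O(1)=m/Q^2+O(1).$$

Put $\varphi_\nu=H(\xi_\nu\mid\Theta_\nu)$. Since $\Theta_\nu$ determines $\Theta_{\nu+1}$ and $D_{\nu+1}$, we obtain
$$\varphi_\nu\le\frac m{Q^2}+O(1)+\varphi_{\nu+1}-I(\xi_{\nu+1};D_{\nu+1}\mid\Theta_{\nu+1}).$$
We sum over $\nu<M$, using $0\le\varphi_\nu\le dr+O(1)=2d\ell Qm+O(1)$, and bound the term for $W_1$ by $m$. This gives
$$\frac1{Mm}\sum_{\nu=1}^MI(\xi_\nu;D_\nu\mid\Theta_\nu)\le\frac{1+2d\ell Q}{M}+\frac1{Q^2}+O(1/m)\le\frac2{Q^2}+O(1/m).$$

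If $B$ is the head of $W_\nu$, then $I(D_\nu;\Theta_\nu)\le I(Z_B;Z_{B^+})+1$. By Lemma 6, applied with $u$ fixed, the mean of $I(D_\nu;\Theta_\nu)/m$ is at most $1/Q^2+1/m$. Put $V_{W_\nu}=(\xi_\nu,\Theta_\nu)$. For large $u_0$, the mean of $I(D_\nu;V_{W_\nu})/m$ is therefore at most $4/Q^2$.

Finally, a probe has $\rho t$ steps. Two states in the same cube thus produce outputs that differ by at most $L^{\rho t}2^{-r}=2^{-\ell\rho t}$, which is at most $1/Q$ for large $u_0$. We apply Lemma 5 to the event that $\hat U$ is free, and get
$$A_i\le p_i+\frac1Q+\frac{\sqrt8}{Q}\le p_i+\frac4Q.$$
With (6) the theorem follows. □

## 6 Stack Capacity and Interleaved Dyck Languages

**Theorem 11.** *A vector $(a_1,\dots,a_k)\in[0,1]^k$ is attained by a random piecewise linear network with $d$ state units if and only if $\sum a_i\le d$. The same holds for the piecewise smooth networks of Definition 2.*

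*Proof.* Sufficiency is Proposition 4. For necessity, the tests of Theorems 8 and 10 depend only on $k$, $Q$ and the type of the network. We may therefore average over the random network, whose expected scores are at least $a_1,\dots,a_k$. This gives $\sum a_i\le d+5k/Q$ for every $Q$. □

The bound on the query length in Theorem 8 shows what it would take to replace one state unit by other resources.

**Corollary 12.** *Let $k=d+1$. Suppose that a piecewise linear network of type $(d,c,S)$ answers all queries of length at most $N$ correctly. Then*
$$\log\frac{N}{S+d}\le K\,c^{k^2},$$
*where $K$ depends only on $k$.*

*Proof.* Otherwise Theorem 8, with a power of two $Q\ge4k$, would give $d+1\le d+\frac12$. □

So either the feedforward part has to grow with $N$, or the discrete memory has to grow linearly in $N$. Any fixed number of counters needs only $O(\log N)$ bits. Hence counters cannot replace a single state unit in a piecewise linear network of fixed size.

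Now take $k$ copies of the Dyck language $\mathcal D(2)$ over disjoint alphabets. Let $\mathcal P(k)$ consist of the words whose projection onto each alphabet is a prefix of a Dyck word. Recognizing $\mathcal P(k)$ means reporting after every symbol whether a bracket has been closed wrongly. The complement of $\mathcal P(k)$ is a union of $k$ deterministic context free languages, so it is context free.

**Corollary 13.** *The least number of state units with which a piecewise linear network recognizes $\mathcal P(k)$, or its complement, is $k$.*

*Proof.* The $k$ units of Section 2, together with one discrete bit that records an error, suffice.

Conversely, let a network of type $(d,c,S)$ recognize $\mathcal P(k)$. Simulate $push(i,b)$ by the opening bracket of kind $b$ from alphabet $i$. For $pop(i)$, check whether the network would accept the closing bracket of kind $+1$. If so, take that transition and answer $+1$. Otherwise take the transition for kind $-1$ and answer $-1$.

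The new cells are intersections of two old ones. So the result has type $(d,2c,S)$, and it attains $(1,\dots,1)$. By Theorem 11, $d\ge k$. Negating the outputs treats the complement. □

## 7 Discussion

The design principle of [6] cannot be improved within either of our two classes. Each state unit supplies one stack's worth of accuracy, which may be divided among the stacks in any proportion. The bound concerns average behavior on a fixed test, so it applies equally to networks found by training. A machine with $d$ pushdown stores is a special piecewise linear network, so Theorem 11 also gives the exact error probability in the real-time pushdown hierarchy.

The proof of Theorem 10 yields a converse to the contraction condition of [6]. The inequality $A_i\le p_i+4/Q$ says that a smooth network can recall stack $i$ only as often as its derivative has a contraction rate in $[-\alpha_i,-\beta_i]$, up to an error $O(1/Q)$. That rate is comparable to the speed at which the stack is filled.

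Some regularity of the branches is necessary. Write the $j$-th bit from the top of stack $i$ as the digit $1$ or $3$ at position $k(j-1)+i$ of a number in base $5$, and fill unused positions with $1$. Each command moves digits by at most $k$ places, so it is Lipschitz on the resulting Cantor set. With arbitrary Lipschitz updates, one unit therefore holds any number of stacks.

The results have three limitations. The test inputs are extremely long, and we have not tried to optimize their length. Proposition 4 uses linear saturation, and we do not claim that purely sigmoidal networks attain the bound. Finally, Theorem 10 needs bounded states and Lipschitz outputs. We do not know whether the bound survives for networks with multiplication or sigmoidal neurons whose answer is the sign of an arbitrarily small number. Theorem 8 shows that it does survive in the piecewise linear case.

## References

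1. S. O. Aanderaa: *On k-tape versus (k−1)-tape real time computation.* In: Complexity of Computation, SIAM–AMS Proceedings 7, pp. 75–96, 1974.
2. T. M. Cover and J. A. Thomas: *Elements of Information Theory.* Second edition, Wiley, 2006.
3. M. Goldstein and W. Schlag: *Hölder continuity of the integrated density of states for quasi-periodic Schrödinger equations and averages of shifts of subharmonic functions.* Annals of Mathematics, 154, pp. 155–203, 2001.
4. J. Hewitt, M. Hahn, S. Ganguli, P. Liang and C. D. Manning: *RNNs can generate bounded hierarchical languages with optimal memory.* EMNLP 2020, arXiv:2010.07515.
5. H. Jaeger: *Short term memory in echo state networks.* GMD Report 152, 2002.
6. Y. Kalinke and H. Lehmann: *Computation in Recurrent Neural Networks: From Counters to Iterated Function Systems.* In: Advanced Topics in Artificial Intelligence, Springer, 1998.
7. P. Koiran, M. Cosnard and M. Garzon: *Computability with low-dimensional dynamical systems.* Theoretical Computer Science, 132, pp. 113–128, 1994.
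8. J. F. Kolen: *Exploring the Computational Capabilities of Recurrent Neural Networks.* PhD Thesis, Ohio State University, 1994. (The source of the correspondence between RNNs and IFSs used in [6].)
9. F. Ledrappier and L.-S. Young: *The metric entropy of diffeomorphisms, Part II.* Annals of Mathematics, 122, pp. 540–574, 1985.
10. W. Merrill, H. Jiang, Y. Li, A. Lin and A. Sabharwal: *Why Are Linear RNNs More Parallelizable?* arXiv:2603.03612, 2026.
11. C. Moore: *Dynamical recognizers: real-time language recognition by analog computers.* Theoretical Computer Science, 201, pp. 99–136, 1998.
12. R. Paturi, J. I. Seiferas, J. Simon and R. E. Newman-Wolfe: *Milking the Aanderaa argument.* Information and Computation, 88, pp. 88–104, 1990.
13. W. J. Paul, J. I. Seiferas and J. Simon: *An information-theoretic approach to time bounds for on-line computation.* Journal of Computer and System Sciences, 23, pp. 108–126, 1981.
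14. R. T. Rockafellar: *Convex Analysis.* Princeton University Press, 1970. (Section 11 contains the separation theorem used in Lemma 7.)
15. H. T. Siegelmann and E. D. Sontag: *Turing computability with neural nets.* Applied Mathematics Letters, 4(6), pp. 77–80, 1991.
16. J. Šíma: *Stronger Separation of Analog Neuron Hierarchy by Deterministic Context-Free Languages.* arXiv:2102.01633, 2021.
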